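# Robust Learning Leverages Computational Hardness in Generic Linear Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Garg, Jha, Mahloujifar and Mahmoody showed that a classifier can resist polynomial-time attackers while failing against unbounded ones. They built their tasks by attaching digital signatures to the data, and asked whether the same can happen for a natural problem.

We show that it happens generically in a textbook model, noisy independent component analysis with $n$ binary factors. Start from any dictionary and add a Gaussian perturbation of inverse-polynomial relative size. Under a worst-case lattice assumption, a standard polynomial-time learner with tamper detection resists efficient white-box attackers who may rewrite all but $n^\varepsilon$ features. Unbounded attackers defeat *every* classifier while leaving $n^{1-o(1)}$ features untouched. For $\ell_p$ costs in which feature $i$ has weight $i^{-\beta}$, we determine both robustness exponents, and a polynomial gap appears exactly when $\beta>1+p/2$. In the reverse direction, we show that tamper detection is necessary here, and that no distribution-free learner can obtain such a benefit.

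## 1 Introduction

The usual definition of adversarial robustness counts a test point as lost once a small perturbation causing an error exists. An actual attacker must also find that perturbation. If the search is hard, impossibility theorems for robust learning need not apply to any attacker we will meet.

**Can adversarial examples exist and still be out of reach?** Garg et al. [GJMM20] showed that they can. They append a signature and an encoded verification key to each instance, and their classifier refuses to answer when verification fails. Fooling it then requires a forgery. The hardness is placed in the data by hand, and the vulnerability they prove concerns a particular classifier, or the outputs of efficient learners.

**Does this happen when nobody plants the hardness?** The first open question of [GJMM20] is whether computational robustness is possible for natural problems. Results on standard distributions point the other way. For product and Gaussian measures, the attacks guaranteed by concentration of measure can be carried out efficiently [MM19, EMM20, BEMN25]. We study the following form of the question.

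> *Is there a standard statistical model in which every classifier has adversarial examples, yet an ordinary learning algorithm withstands all efficient attackers?*

### 1.1 Our Results

**A generic separation.** We work with the linear generative model
$$u=Gs+\xi,\qquad y=f(s).$$
Here $s\in\{\pm1\}^n$ consists of independent latent factors, $G$ is an unknown dictionary, and $\xi$ is small Gaussian noise. As in smoothed analysis [ST04], $G$ is an arbitrary matrix plus a small Gaussian perturbation, and the factors are assigned to its columns in a random order and orientation. The label can be a single factor, a majority of factors, or any balanced function from a symmetric learnable class that is uncorrelated with the parity of all the factors.

The learner runs independent component analysis (ICA), predicts from the recovered factors, and rejects inputs with large reconstruction error. Suppose the attacker must preserve a fixed set of features, such as the lowest frequencies of an image, and may rewrite the rest. Our main result, Theorem 3, shows that:

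- against efficient attackers, $n^\varepsilon$ preserved features keep the learner at its clean accuracy, for any constant $\varepsilon>0$;
- against unbounded attackers, even $o(n/\log n)$ preserved features leave every accurate classifier with adversarial risk close to 1.

When the dictionary is known, the first statement holds for every classification task on digital signals (Corollary 6).

**Where exactly does hardness help?** Charge a perturbation $\delta$ the cost $\sum_i i^{-\beta}|\delta_i|^p$. For predicting one factor, we show that the best tolerable budgets against efficient and unbounded attackers have ratio
$$n^{\max\{0,\ \beta-1-p/2\}\pm o(1)}$$
(Theorem 12). In Euclidean distance, the gap appears when the variance spectrum of the data decays faster than $i^{-2}$. In Hamming distance, take $D$-pixel images whose regions have power-law areas with exponent $\beta>1$. Efficient attackers must change $D^{1-o(1)}$ pixels, while $\tilde O(D^{1/\beta})$ changes defeat every classifier.

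**What if the ground truth is robust?** In a variant of the model a robust classifier exists, but learning one takes $2^{n^{\Omega(1)}}$ samples. Computational robustness is still learned in polynomial time (Corollary 15).

**What is necessary for such results?** In our model, a classifier that never rejects falls to a trivial efficient attack. Some assumption on the distribution is also needed, since a distribution-free computationally robust learner can be made robust against unbounded attackers using twice as many samples (Theorem 16).

**What do the results say about real images?** They answer the question for a standard model, and we make no claim about benchmark image datasets. The proofs use discrete factors and noise smaller than the effect of one factor. Attackers see the dictionary but receive no advice precomputed from it. Corollary 14 removes that restriction when each instance has its own dictionary.

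**Other related work.** Garg et al. [GJM+22] use hardness to reduce model size on cryptographically constructed tasks. Undetectable backdoors [GKVZ22, BRV26] give particular networks hard-to-find adversarial examples, but do not make other classifiers vulnerable. In [BLPR19, DNV19], hardness obstructs the learner instead. We know of no earlier separation for a standard statistical model that applies to all classifiers.

The closest technical work is by Vafa and Vaikuntanathan [VV25] and Bogdanov, Rosen, Vafa and Vaikuntanathan [BRVV25]. They show that it is hard to find small integer vectors that a Gaussian matrix nearly annihilates. Lemma 18 is a form of their result, proved along a route sketched in [VV25]. Our learner uses known ICA methods [FJK96, HK13] and the reconstruction test of detectors such as [MC17]. Bounding adversarial risk through couplings is due to [BCM19, PJ20].

#### 1.1.1 Techniques

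*A first attempt.* One could invert $G$, round, and classify the resulting factors. This fails because inversion is linear, so the attacker can steer the result using the features it controls.

*The actual classifier.* We also check that the decoded factors reproduce the input. A successful attack must then exhibit another integer vector that explains the preserved features. This is a near-collision for a few rows of $G$, and it yields a short lattice vector. The preserved features thus act as a hash of the factors, although nobody designed them to.

*Defeating every classifier.* We show that the preserved features carry almost no information about the label. By symmetry, posterior inference is diagonal in the Fourier basis of the cube. Each intermediate Fourier level contains $n-1$ independent parities, and these must share the $o(n)$ bits that the preserved features hold. The two classes can therefore be coupled to agree on those features.

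## 2 Defining the Problems and Their Computational Risk

**Notation.** Logarithms are natural, and $\|\cdot\|$ denotes the Euclidean or operator norm. We write $G_j$ for column $j$ of $G$ and $u_S$ for the coordinates of $u$ in $S$. A probability is *overwhelming* if it is $1-\mathrm{negl}(n)$. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log n$. Algorithms handle reals to polynomially many bits. The resulting errors are exponentially small and are absorbed by the slack in our estimates.

**Definition 1 (Linear generative problems).** Fix constants $\gamma\in(0,1)$ and $c\ge2$, and put $\nu=n^{-\gamma}$. A problem is specified by:

- integers $2n\le d\le n^c$ and $1\le B\le n^c$;
- a matrix $M\in\mathbb R^{d\times n}$ with $|M_{ij}|\le n^c$;
- a noise covariance $\Gamma$, known to the learner, with $n^{-c}I\preceq\Gamma\preceq\nu^2I$;
- a distribution $Q$ of pairs $(s,y)\in\{-B,\dots,B\}^n\times\{\pm1\}$.

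The dictionary $G=MP+Z$ is drawn once, where $P$ is a uniform signed permutation matrix and $Z$ has independent $N(0,1)$ entries. An example from $D_G$ is $(Gs+\xi,\,y)$, where $(s,y)\gets Q$ and $\xi\gets N(0,\Gamma)$ are independent.

In the *ICA problem with label $f$*, we have $B=1$, $s$ is uniform on $\{\pm1\}^n$, and $y=f(s)$. We call $f$ *nondegenerate* if $\mathbb E f(s)$ and $\mathbb E[f(s)s_1\cdots s_n]$ are both $o(1)$.

Taking $M=0$ gives a Gaussian dictionary. Taking $M$ large makes $Z$ a tiny relative perturbation.

As in [GJMM20], a classifier $H$ may output $\star$ to report tampering. Its risk is $\mathsf{Risk}(H)=\Pr[H(u)\ne y]$, so rejecting a clean input counts as an error.

**Definition 2 (Security game).** Fix a set $\Delta\ni0$ of allowed perturbations.

1. The dictionary $G$ is drawn. The learner receives samples from $D_G$ and outputs $H$.
2. The attacker receives $G$, the description of $H$, a fresh example $(u,y)$, and polynomially many further examples.
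3. It outputs $\delta\in\Delta$, and wins if $H(u)\ne y$ or $H(u+\delta)=-y$.

An *efficient attacker* is a polynomial-size circuit family fixed before $G$ is drawn. The learner has *computational risk at most $\alpha$* if every efficient attacker wins with probability at most $\alpha+\mathrm{negl}(n)$. For fixed $G$ and $H$, the *adversarial risk* $\mathsf{AdvRisk}_\Delta(H)$ is the probability that a winning $\delta$ exists.

For a set $S\subseteq[d]$ fixed before $G$ is drawn, let
$$\Delta(S,\tau)=\{\delta:\ |\delta_i|\le\tau\text{ for all }i\in S\}.$$

Throughout, $\mathcal F$ is a class of Boolean functions that is closed under signed permutations of the inputs. We assume it is learnable in polynomial time under the uniform distribution with expected error $\alpha=\alpha(n)$. Literals and halfspaces are examples, with any inverse-polynomial $\alpha$.

All claims of computational robustness in Sections 2–6 use Assumption 17, which follows from worst-case lattice hardness. The other claims are unconditional.

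**Theorem 3 (Main theorem).** There is a polynomial-time learner $L$ such that the following hold for every ICA problem with label $f\in\mathcal F$.

1. For every constant $\varepsilon>0$ and every $S$ with $|S|\ge n^\varepsilon$, the learner $L$ has computational risk at most $\alpha$ against $\Delta(S,n^{-\varepsilon})$.
2. Let $f$ be nondegenerate and $|S|=o(n/\log n)$. With probability $1-o(1)$ over $G$, every classifier $H$ satisfies
$$\mathsf{AdvRisk}_{\Delta(S,0)}(H)\ge1-\mathsf{Risk}(H)-o(1).$$
3. In the setting of part 2, zeroing the features outside $S$ makes every classifier that never outputs $\star$ err with probability at least $1/2-o(1)$.

Section 3 proves part 1, and Section 4 proves parts 2 and 3.

## 3 From Lattice Hardness to Computational Robustness

### 3.1 Robustness from a Reconstruction Test

**Construction 4 (Decode and check).** Let $\hat G\in\mathbb R^{d\times n}$ and $R\in\mathbb R^{n\times d}$, and let $h$ be a classifier on latent vectors. On input $u$, the classifier $H$ does the following.

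1. Round $Ru$ coordinatewise to an integer vector $t$.
2. If $\|t\|_\infty\le B$ and $\|u-\hat Gt\|_\infty\le2\nu\log n$, output $h(t)$. Otherwise output $\star$.

Call $(\hat G,R)$ *faithful* if, for some signed permutation matrix $\Pi$,
$$\|\hat G-G\Pi\|\le\frac{\nu}{B\sqrt n},\qquad \|RG-\Pi^\top\|\le\frac1{4B\sqrt n},\qquad\|R\|\le3.$$

**Theorem 5.** Suppose a polynomial-size procedure, given $G$ and samples from $D_G$, produces $(\hat G,R,h)$ such that $(\hat G,R)$ is faithful with overwhelming probability. Let $\varepsilon>0$ be constant and $|S|\ge n^\varepsilon$. Then Construction 4 has computational risk at most $\Pr[h(\Pi^\top s)\ne y]$ against $\Delta(S,n^{-\varepsilon})$.

By Lemma 19, $\sigma_{\min}(G)\ge1/2$ with overwhelming probability. In that case $G$ and its pseudoinverse form a faithful pair with $\Pi=I$, which gives the following.

**Corollary 6.** Let $Q$ be any task, and let $h$ be a polynomial-size classifier of risk $\alpha$ on $Q$. If $G$ is known, Construction 4 achieves computational risk at most $\alpha$ against $\Delta(S,n^{-\varepsilon})$ whenever $|S|\ge n^\varepsilon$.

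**Proof of Theorem 5.** At negligible cost, assume that the pair is faithful, that $\sigma_{\min}(G)\ge1/2$, and that $\|\xi\|_\infty\le\nu\log n$.

**Claim 7.** With overwhelming probability, $H(u)=h(\Pi^\top s)$.

*Proof.* We have $Ru-\Pi^\top s=(RG-\Pi^\top)s+R\xi$. The first term has norm at most $1/4$. Each coordinate of the second is a centered Gaussian of standard deviation at most $3n^{-\gamma}$. So rounding gives $t=\Pi^\top s$ with overwhelming probability. The test then passes, because
$$\|u-\hat Gt\|_\infty\le\|\xi\|_\infty+\|(G\Pi-\hat G)t\|\le\nu\log n+\nu.\qquad\square$$

**Claim 8.** Suppose $u+\delta$ passes the test with decoded vector $t'\ne\Pi^\top s$. Then $v=\Pi t'-s$ is a nonzero integer vector with
$$\|v\|_\infty\le2B,\qquad\|Gv-\delta\|_\infty\le4\nu\log n.$$

*Proof.* Only the last bound needs an argument. Write
$$Gv-\delta=(G\Pi-\hat G)t'+(\hat Gt'-u-\delta)+\xi.$$
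The three terms have $\ell_\infty$ norms at most $\nu$, $2\nu\log n$ and $\nu\log n$. $\square$

Put $\varepsilon'=\min\{\varepsilon,\gamma\}$ and $\lambda=\lfloor n^{\varepsilon'/4}\rfloor$. Let $G'$ consist of $\lambda$ fixed rows of $G$ with indices in $S$. Suppose the attacker wins although $H(u)=h(\Pi^\top s)=y$. Then Claim 8 applies, and for large $n$,
$$\|G'v\|_\infty\le n^{-\varepsilon}+4\nu\log n\le\lambda^{-3}.$$

We now show that a circuit can compute this $v$ from $G'$. The matrix $P$ and all pairs $(s,y)$ used in the game are independent of $Z$, so we may fix them by averaging. The circuit samples the remaining rows of $G$ and the noise, and runs the game. The $2n$ vectors $\pm G_j$ are pairwise at least $1/2$ apart, so it can find $\Pi$ by matching each column of $\hat G$ to the nearest one. It then outputs $v$.

By Lemma 18 this succeeds with negligible probability. Together with Claim 7, this proves the theorem. $\blacksquare$

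### 3.2 Learning the Classifier from Samples

**Lemma 9.** In an ICA problem, a polynomial-time algorithm given unlabeled samples outputs a faithful pair with overwhelming probability.

**Proof.** We may assume $\sigma_{\min}(G)\ge1/2$ and $\|G\|\le\mathrm{poly}(n)$. Every quantity averaged below has polynomial variance. Median-of-means therefore estimates it to any inverse-polynomial accuracy with overwhelming probability. Each step uses fresh samples. Put $\zeta=n^{-20}$.

*Whitening.* Estimate $\mathbb E[uu^\top]-\Gamma=GG^\top$ by a symmetric matrix $\hat C$, to within $\zeta$ in operator norm. Let $W$ have as rows the top $n$ unit eigenvectors of $\hat C$, each divided by the square root of its eigenvalue. Then $W\hat CW^\top=I$ and $\|W\|^2\le5$. So $A=WG$ satisfies $\|AA^\top-I\|\le5\zeta$, and some orthogonal matrix $O$ satisfies $\|A-O\|\le5\zeta$.

*Unmixing.* Let $w=Wu=As+W\xi$ and $\Sigma=\mathbb E[ww^\top]$. Fourth cumulants add over independent summands, vanish for Gaussians, and equal $-2$ for a uniform sign. Hence, for $a\in\mathbb R^n$,
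$$K(a):=\tfrac12\Big((a^\top\Sigma a)\Sigma+2\Sigma aa^\top\Sigma-\mathbb E[\langle a,w\rangle^2ww^\top]\Big)=\sum_j\langle a,A_j\rangle^2A_jA_j^\top.$$

Draw $n$ standard Gaussian vectors $a$. With overwhelming probability all have $\|a\|^2\le2n$. For each, compute a symmetric estimate $\hat K(a)$ within $\zeta$ of $K(a)$. This estimate is within $O(n^2\zeta)$ of
$$K_0(a)=\sum_j\langle a,O_j\rangle^2O_jO_j^\top.$$

The eigenvalues of $K_0(a)$ are $g_1^2,\dots,g_n^2$ for independent standard Gaussians $g_j$. With probability at least $1-1/n$, we have $|g_j\pm g_k|\ge n^{-3}$ for all $j\ne k$, and then all eigenvalue gaps are at least $n^{-6}$. With overwhelming probability this holds for at least one of the $n$ draws.

Choose the draw for which $\hat K(a)$ has the largest minimum gap. By Fact 20, the gaps of its $K_0(a)$ are at least $n^{-6}/2$. By the same fact, the orthogonal eigenvector matrix $\hat O$ of $\hat K(a)$ satisfies $\|\hat O-O\Pi\|=O(n^{-11})$ for some signed permutation $\Pi$. Thus $R=\hat O^\top W$ has $\|R\|\le3$ and $\|RG-\Pi^\top\|=O(n^{-11})$.

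*Estimating the dictionary.* As in Claim 7, rounding $Ru$ returns $\Pi^\top s$ on all of polynomially many fresh samples, with overwhelming probability. Since $\mathbb E[u(\Pi^\top s)^\top]=G\Pi$, we obtain $\hat G$ within $\nu/\sqrt n$ of $G\Pi$. $\blacksquare$

**Proof of Theorem 3, part 1.** The learner $L$ runs Lemma 9 and decodes fresh labeled samples. Up to negligible statistical distance, this gives uniform examples of the function $t\mapsto f(\Pi t)$, which lies in $\mathcal F$. It learns $h$ from them, extends $h$ by a constant label outside $\{\pm1\}^n$, and outputs Construction 4. Theorem 5 gives the result. $\blacksquare$

## 4 From Limited Information to Vulnerability of Every Classifier

For a distribution of pairs $(u,y)$, let $e(S)$ be the least error of any predictor of $y$ from $u_S$.

**Lemma 10.** Every classifier $H$ satisfies $\mathsf{Risk}(H)+\mathsf{AdvRisk}_{\Delta(S,0)}(H)\ge2e(S)$.

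**Proof.** Define measures $\mu_\pm(E)=\Pr[u_S\in E,\ y=\pm1]$. Their minimum has total mass $e(S)$. Extend each point $a$ of this minimum to a pair $(u^+,u^-)$, drawing $u^\pm$ from the law of $u$ given $u_S=a$ and $y=\pm1$. This gives a measure of mass $e(S)$ on pairs that agree on $S$. Its two marginals are dominated by the positive and negative parts of the data distribution.

If $H$ is correct on both points of a pair, then each is an adversarial example for the other, and both count toward $\mathsf{AdvRisk}$. If $H$ is wrong on one of them, that point counts toward both $\mathsf{Risk}$ and $\mathsf{AdvRisk}$. Each pair thus contributes at least 2. Integrating gives the bound. $\blacksquare$

**Lemma 11.** In an ICA problem with any label $f$,
$$\mathbb E_G\big[(1-2e(S))^2\big]\le(\mathbb E f)^2+(\mathbb E[f\,s_1\cdots s_n])^2+O\!\left(\frac{|S|\log n}{n}\right).$$

**Proof.** For $T\subseteq[n]$, let $\chi_T(s)=\prod_{j\in T}s_j$ and $m_T=\mathbb E[\chi_T(s)\mid G,u_S]$.

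Draw $s'$ from the posterior of $s$ given $(G,u_S)$, conditionally independently of $s$. For every signed permutation $\Pi$, the triple $(G\Pi^\top,\Pi s,u)$ has the same law as $(G,s,u)$. So $(\Pi s,\Pi s')$ has the same law as $(s,s')$. Also,
$$\mathbb E[m_Tm_{T'}]=\mathbb E[\chi_T(s)\chi_{T'}(s')].$$
If $T\ne T'$, flipping a coordinate in their symmetric difference shows that this is zero. If $T=T'$, permuting coordinates shows that it is a number $a_k\le1$ depending only on $k=|T|$.

Next we bound the available information. Given $G$, the variance of $u_i$ is at most $1+\sum_jG_{ij}^2$. The noise $\xi_S$ has covariance at least $n^{-c}I$. Gaussians maximize entropy for a given variance, so
$$I(s;u_S\mid G)\le\sum_{i\in S}\tfrac12\,\mathbb E\log\Big(n^c\big(1+\textstyle\sum_jG_{ij}^2\big)\Big)=O(|S|\log n).$$

Fix $1\le k\le n-1$. The weight-$k$ vectors in $\mathbb F_2^n$ span all weight-2 vectors, so their span has dimension at least $n-1$. Choose $k$-sets $T_1,\dots,T_{n-1}$ with linearly independent indicator vectors. The signs $\chi_{T_j}(s)$ are uniform, mutually independent, and independent of $G$. By the chain rule and Pinsker's inequality,
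$$I(s;u_S\mid G)\ge\sum_{j=1}^{n-1}I(\chi_{T_j}(s);u_S\mid G)\ge\frac{(n-1)a_k}{2}.$$
Hence $a_k=O(|S|\log n/n)$, uniformly in $k$.

For fixed $G$, the quantity $1-2e(S)$ is the mean of $|\mathbb E[f\mid G,u_S]|$. Jensen's inequality and the orthogonality above give
$$\mathbb E_G\big[(1-2e(S))^2\big]\le\mathbb E\big[\mathbb E[f\mid G,u_S]^2\big]=\sum_T\hat f(T)^2a_{|T|}.$$
Separate the terms $T=\emptyset$ and $T=[n]$, and use $\sum_T\hat f(T)^2=1$. $\blacksquare$

**Proof of Theorem 3, parts 2 and 3.** By Lemma 11 and Markov's inequality, $e(S)=1/2-o(1)$ with probability $1-o(1)$ over $G$. Lemma 10 then gives part 2. After zeroing, the classifier's output depends only on $u_S$, so its error is at least $e(S)$. This gives part 3. $\blacksquare$

## 5 The Threshold for Bounded Perturbations

Fix constants $p,\beta\ge0$. With the convention $0^0=0$, define
$$\mathrm{cost}(\delta)=\sum_{i=1}^d i^{-\beta}|\delta_i|^p,\qquad\Lambda=\sum_{i=1}^di^{-\beta},\qquad\kappa=\max\{0,\ \beta-1-p/2\}.$$
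An attacker with *budget* $b$ may use any $\delta$ of cost at most $b$. Up to logarithmic factors, $\Lambda$ is the cost of changing one latent factor.

**Theorem 12.** Consider an ICA problem with $|M_{ij}|=O(1)$ and nondegenerate label $f\in\mathcal F$.

1. For every constant $\varepsilon>0$, the learner $L$ has computational risk at most $\alpha$ at budget $\Lambda n^{-\varepsilon}$.
2. At some budget $\tilde\Omega(\Lambda n^{-\kappa})$, even unbounded attackers beat $L$ with probability at most $\alpha+\mathrm{negl}(n)$.
3. Let $\kappa>0$. At some budget $\tilde O(\Lambda n^{-\kappa})$, the conclusions of parts 2 and 3 of Theorem 3 hold.
4. Let $f(s)=s_1$. With overwhelming probability over $G$, an efficient attacker with budget $\tilde O(\Lambda)$ beats every $H$ with probability at least $1-\mathsf{Risk}(H)-\mathrm{negl}(n)$.

For a single factor, the optimal budgets are therefore $\Lambda n^{\pm o(1)}$ against efficient attackers and $\Lambda n^{-\kappa\pm o(1)}$ against unbounded ones.

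**Proof.** We first show that no change of factors is very cheap.

**Claim 13.** With overwhelming probability, the following holds for every $v\in\{-2,\dots,2\}^n$ with $r\ge1$ nonzero entries and every integer $k$ with $\min\{n,r\log^2n\}\le k\le d/2$. At least half of the indices $i\in(k,2k]$ satisfy $|(Gv)_i|>\sqrt r/400$.

*Proof.* Fix $P$, $k$ and $v$. The coordinates of $Gv$ are independent Gaussians of variance at least $r$. Each has absolute value at most $\sqrt r/400$ with probability at most $1/400$. So the conclusion fails with probability at most $2^k400^{-k/2}=10^{-k}$.

At most $5^k$ vectors are relevant for this $k$. This is clear when $k\ge n$, and otherwise their number is at most $(4n+1)^{k/\log^2n}\le5^k$. Summing $2^{-k}$ over $k\ge\log^2n$ gives a negligible bound. $\square$

*Part 2.* Outside an event of negligible probability, a win on a correctly classified point yields a vector $v$ as in Claim 8. Since $4\nu\log n=o(1)$, Claim 13 gives
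$$\mathrm{cost}(\delta)\ge\frac k2\,(2k)^{-\beta}\Big(\frac{\sqrt r}{800}\Big)^p$$
for every admissible $k$.

If $\beta\le1$, take $k=\lfloor d/2\rfloor$. The cost is then $\Omega(d^{1-\beta})=\tilde\Omega(\Lambda)$. If $\beta>1$, then $\Lambda=\Theta(1)$, and we take $k=\min\{n,\lceil r\log^2n\rceil\}$. Now $r\ge k/(2\log^2n)$, so the cost is $\tilde\Omega(k^{1+p/2-\beta})\ge\tilde\Omega(n^{-\kappa})$.

*Part 1.* If $\kappa=0$, this follows from part 2. Otherwise $\Lambda=\Theta(1)$. Choose $\eta\in(0,1)$ with $\eta(\beta+p)<\varepsilon$, and let $S$ be the first $\lceil n^\eta\rceil$ indices. Moving a feature in $S$ by more than $n^{-\eta}$ costs $\Omega(n^{-\eta(\beta+p)})$, which exceeds the budget for large $n$. So every allowed perturbation lies in $\Delta(S,n^{-\eta})$, and Theorem 3 applies.

*Part 3.* Let $S$ be the first $m=\lfloor n/\log^2n\rfloor$ indices. With overwhelming probability all rows of $G$ have norm $O(\sqrt n)$. Given this, Hoeffding's inequality and the Gaussian tail bound show that $\|u\|_\infty\le\sqrt n\log n$ with overwhelming probability. Discard the pairs in Lemma 10 that violate this bound, which loses negligible mass. Moving between the points of a remaining pair costs at most
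$$(2\sqrt n\log n)^p\sum_{i>m}i^{-\beta}=\tilde O(n^{-\kappa}).$$
The same bound covers zeroing the features outside $S$.

*Part 4.* Take $\delta=-2yG_1$. With overwhelming probability every entry of $G$ is $O(\log n)$, so this costs $\tilde O(\Lambda)$. The pair $(u+\delta,-y)$ has law $D_G$. Hence $H(u+\delta)=-y$ with probability $1-\mathsf{Risk}(H)$. $\blacksquare$

**Euclidean distance.** Let $M=0$, and let the instance be $x=Ku$ for a known invertible operator $K$ with singular values $i^{-\beta/2}$, such as a smoothing filter. Take coordinates along its right singular vectors, which leaves the law of $G$ unchanged. The cost with $p=2$ is then squared Euclidean distance between instances. For $\beta>2$, the computational radius is $n^{\pm o(1)}$, while every classifier fails at radius $\tilde O(n^{1-\beta/2})$.

**Hamming distance.** Let $d=2n$ and $\beta>1$, and paint the value $u_i$ on a region of $\lceil(d/i)^\beta\rceil$ pixels. The image has $D=\Theta(n^\beta)$ pixels. Our classifier reads each region's median, so altering $u_i$ requires changing at least half of that region. Changing the whole region suffices against any classifier. The case $p=0$ thus gives computational robustness to $D^{1-\varepsilon}$ changed pixels for every $\varepsilon>0$, while $\tilde O(D^{1/\beta})$ changes defeat every classifier.

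**The role of tamper detection.** Against unbounded attackers, detection at a given radius yields classification at half that radius [Tra22]. Parts 1 and 3 show that against efficient attackers the two radii can differ polynomially, even when the classifier has unlimited running time.

## 6 Two Variants

The first variant has one fixed distribution and arbitrary polynomial-size attackers, as in [GJMM20]. An instance is a linear regression dataset, and the task is to find the sign of one coefficient.

**Corollary 14.** Let $M=0$ and $f(s)=s_1$. Draw a fresh $G$ for each example, and let the instance be the $d$ rows of $(G\mid u)$. Suppose attackers may rewrite all rows outside a fixed set $S$, where $n^\varepsilon\le|S|=o(n/\log n)$. Then an efficient classifier has negligible computational risk, while every $H$ has adversarial risk at least $1-\mathsf{Risk}(H)-o(1)$.

**Proof.** Use Construction 4 with the received matrix, its pseudoinverse, and $h(t)=\mathrm{sign}(t_1)$, breaking ties arbitrarily. Claim 7 gives correctness on clean inputs. A successful attack yields an accepted $t'\ne s$. On the untouched rows, $|(G(t'-s))_i|\le3\nu\log n$ with overwhelming probability, so Lemma 18 applies as in Theorem 5.

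The rows in $S$ are a function of $(G,u_S)$. By Lemma 11, predicting $y$ from them has error $1/2-o(1)$. Now apply Lemma 10, treating rows as coordinates. $\blacksquare$

The second variant has a robust ground truth.

**Corollary 15.** Fix $\varepsilon\in(0,1)$, a set $S$ with $|S|=\lceil n^\varepsilon\rceil$, and a nondegenerate $f\in\mathcal F$. Together with $G$, draw a hidden list of $N=2^{\lceil n^{\varepsilon/2}\rceil}$ independent uniform sign vectors, and sample $s$ uniformly from this list. Against $\Delta(S,n^{-\varepsilon})$:

1. with overwhelming probability, some classifier has negligible adversarial risk;
2. every learner using at most $N^{1/3}$ samples has $\mathbb E[\mathsf{Risk}+\mathsf{AdvRisk}]\ge1-o(1)$;
3. the polynomial-time learner $L$ has computational risk at most $\alpha$.

**Proof.** Fix $P$ and distinct sign vectors $s,s'$. The coordinates of $G(s-s')$ are independent Gaussians of variance at least 4. Those in $S$ all lie in $[-1,1]$ with probability at most $2^{-|S|}$. Since $N^22^{-|S|}$ is negligible, with overwhelming probability this happens for no pair of distinct list vectors. Nearest-neighbor decoding in $\ell_\infty$ on $S$ then recovers $s$ despite noise and attack, except with negligible probability. This proves part 1.

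Averaged over the list, $q$ draws of $s$ are within statistical distance $q^2/N$ of independent uniform draws. So parts 2 and 3 follow from Theorem 3. $\blacksquare$

## 7 Distribution-Free Learners Gain Nothing from Hardness

Garg et al. also propose computationally robust PAC learning. We show that its distribution-free form is no easier than robust learning against unbounded attackers. This explains why our positive results need a model of the data. The proof is a leave-one-out analysis of bagging. For related uses of these tools in robust learning, see [Mon26, HS26].

Here instances lie in $\{0,1\}^n$, and each has an arbitrary set of allowed perturbations containing itself. Let $\mathcal D$ be a family of labeled distributions that contains, with each member, every distribution supported inside that member's support. The robustly realizable distributions of any concept class form such a family.

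**Theorem 16.** Suppose a learner uses $m$ samples and, for every $D\in\mathcal D$, loses with probability at most $\alpha$ to every attacker given by a lookup table with $2m+1$ entries. Then a learner that uses $2m$ samples and runs it $O(n)$ times has expected adversarial risk at most $6\alpha+2^{-n}$ on every $D\in\mathcal D$.

**Proof.** Run the given learner $O(n)$ times, each time on $m$ draws with replacement from the sample. Output a label if more than half of the resulting hypotheses vote for it, and output $\star$ otherwise. By Hoeffding's inequality, except with probability $2^{-n}$, all vote fractions on all inputs are within $1/6$ of their means.

Let $T$ consist of the $2m$ training examples and the test example. Let $h$ be learned from $m$ uniform draws from $T$. For $(x,y)\in T$, define
$$\ell_T(x,y)=\max_{x'\text{ allowed for }x}\Pr[h(x)\ne y\text{ or }h(x')=-y].$$
The maximizers form a lookup table, and the uniform distribution on $T$ lies in $\mathcal D$. So $\ell_T$ has average at most $\alpha$ on $T$. By exchangeability and Markov's inequality, the test example has $\ell_T<1/6$ except with probability $6\alpha$.

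The $m$ draws avoid the test index with probability at least $1/2$. Conditioning on this gives the law of our actual voters and at most doubles any probability. Hence a voter errs on $x$ with probability below $1/3$, and outputs $-y$ on each allowed $x'$ with probability below $1/3$. The vote therefore returns $y$ on $x$, and returns $-y$ on no allowed $x'$. $\blacksquare$

## 8 Conclusion

Computational robustness does not require cryptography to be planted in the data. Discrete factors and generic linear mixing already supply it, an ordinary learner can use it, and the resulting robustness can exceed what any classifier achieves against unbounded attackers. Three questions remain open:

- Does the separation persist when the noise exceeds the effect of one factor? This is related to the open problem of improving the lattice reduction in [BRVV25].
- Is there a comparable separation for a standard model with continuous factors?
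- Do real image distributions have checkable structure that can play the role of discreteness?

## Appendix A. Useful Tools

**Assumption 17 (Short integer solutions).** Let $k(\lambda)$ and the prime $q(\lambda)$ be polynomially bounded. Given a uniform $A\in\mathbb Z_q^{\lambda\times k}$, no polynomial-size circuit family finds, with non-negligible probability, a nonzero $x\in\mathbb Z^k$ with $Ax\equiv0\pmod q$ and $\|x\|\le q/\lambda$.

For polynomially bounded $k$ and norm bound $b$, and prime $q\ge b\cdot\omega(\sqrt{\lambda\log\lambda})$, this problem is as hard as approximating the shortest independent vectors problem within $b\cdot\tilde O(\sqrt\lambda)$ on worst-case lattices of dimension $\lambda$ [GPV08, Proposition 5.7, building on Ajt96, MR07]. So the assumption holds if polynomial-factor approximation is hard for polynomial-size circuits in all large dimensions.

**Lemma 18 (after [VV25, BRVV25]).** Let $\lambda=\lfloor n^\eta\rfloor$ for a constant $\eta>0$. Let $B$ and the entries of $M'\in\mathbb R^{\lambda\times n}$ be polynomially bounded, and let $G'=M'+Z$ with $Z$ standard Gaussian. Under Assumption 17, a polynomial-size circuit given $G'$ finds a nonzero $v\in\mathbb Z^n$ with $\|v\|_\infty\le2B$ and $\|G'v\|_\infty\le\lambda^{-3}$ only with negligible probability.

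**Proof.** Choose a prime $q\in[4Bn\lambda^2,8Bn\lambda^2]$. Take a uniform instance $(A_1\mid A_2)$, where $A_1$ has $n$ columns and $A_2$ has $2\lambda$. Except with probability $q^{-\lambda}$, some $\lambda$ columns of $A_2$ form an invertible matrix $T$. Then $A=T^{-1}A_1$ is uniform.

For $X\sim N(\mu,1)$, the density of $\lambda X\bmod1$ is
$$1+2\sum_{j\ge1}e^{-2\pi^2j^2\lambda^2}\cos\big(2\pi j(x-\lambda\mu)\big)=1\pm e^{-\Omega(\lambda^2)}.$$
So $\lfloor q\lambda X\rfloor\bmod q$ takes each value with probability $(1\pm\mathrm{negl}(n))/q$.

Sample each $G'_{ij}$ from $N(M'_{ij},1)$ conditioned on $\lfloor q\lambda G'_{ij}\rfloor\equiv A_{ij}\pmod q$. Rejection sampling with $qn$ trials does this with overwhelming probability. The resulting matrix is negligibly far from the required distribution.

Suppose the circuit returns a valid $v$. Put $z=\lfloor q\lambda G'\rfloor v$, with the floor taken entrywise. Then $z\equiv Av$, so $A_1v-Tz\equiv0\pmod q$. Also $\|z\|_\infty\le q\lambda^{-2}+2Bn$. Hence, for $\lambda\ge4$,
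$$\|(v,-z)\|\le\sqrt\lambda\,(q\lambda^{-2}+4Bn)\le2q\lambda^{-3/2}\le q/\lambda.$$
Padding $(v,-z)$ with zeros solves the instance. Since $n$ and $\lambda$ are polynomially related, non-negligible success would contradict Assumption 17. $\blacksquare$

**Lemma 19.** The dictionary of Definition 1 has $\sigma_{\min}(G)\ge1/2$ with overwhelming probability.

**Proof.** Condition on $P$ and all columns but $G_j$. The distance from $G_j$ to the span of the others is the norm of a shifted standard Gaussian in more than $n$ dimensions. Shifting cannot increase the Gaussian mass of a centered ball. So this distance is at least $\sqrt n/2$ except with probability $e^{-\Omega(n)}$. Assume this for all $j$. Every unit vector $x$ has a coordinate with $|x_j|\ge1/\sqrt n$, and therefore $\|Gx\|\ge1/2$. $\blacksquare$

**Fact 20 (Weyl; Davis–Kahan).** If two symmetric matrices differ by at most $\eta$ in operator norm, their ordered eigenvalues differ by at most $\eta$. If one of them has all eigenvalue gaps at least $g$, corresponding unit eigenvectors differ by $O(\eta/g)$ up to sign.
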